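# The collapse of a timed prefix tree under random state merging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A delay automaton can be learned by merging the states of a timed prefix tree and determinizing the result, which widens the delay guards to intervals. We study this determinization when the merges are drawn uniformly from the not yet determinized automaton. Take any sample over a fixed alphabet in which all delays differ, with $n$ tree states and $N\le n^{1/2-\varepsilon}$ strings. With high probability, determinization removes only a vanishing fraction of the states until on the order of $n^{6/7}+N^2$ are left, and the next merge leaves a single state. If both labels occur, the first inconsistency appears at the same scale. Every consistent automaton that can be reached from just before that point has $\Omega(\sqrt{n/\log n})$ states, even when two states suffice for the sample.

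## 1. Introduction

A learner that builds a model from observations has to make guesses, and it relies on the data to expose the wrong ones. In state merging, a guess identifies two states of a prefix tree. Determinization works out the consequences, and the guess is withdrawn if a positive and a negative example end in the same state.

Verwer, de Weerdt and Witteveen (2006) carried this method over to delay automata, which also read the time between events. They observed that measured delays hardly ever coincide, so that their prefix tree is little more than a list of strings. They regarded this mainly as a matter of size. It also affects determinization, however. Two guards that are single points never overlap, so a merge usually has no consequences at all. Only when two transitions happen to become parallel are their guards replaced by an interval, which can then capture other transitions. This raises the following question: *How many random merges does a timed prefix tree absorb before determinization has a substantial effect, and what is that effect?*

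We answer it for samples with distinct delays and somewhat fewer than $\sqrt n$ strings, where $n$ is the size of the tree. Almost nothing happens for a long time, and then one merge destroys the whole automaton. For a single long string this takes place when about $n^{6/7}$ states are left, whatever its symbols and delays are. A jump along random merging sequences has been observed in experiments on untimed automata, but we know of no earlier theorem that locates such a jump.

Section 2 describes the algorithm and the random merges. Section 3 proves the collapse, and Section 4 derives what it means for learning. Section 5 discusses related work and the limits of the result.

## 2. Background on Delay Automata and Merging

### 2.1. Delay automata

A *timed string* is a sequence of symbols from an alphabet $\Sigma$, each paired with the delay since the previous event.

**Definition 2.1** A *delay automaton* (DA) is a finite automaton in which every transition carries a symbol and an interval of delays, called its *guard*. Transitions with the same source and symbol have disjoint guards. A transition can be taken on its symbol when the delay lies in its guard.

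A *sample* consists of $N$ nonempty timed strings, each labeled positive or negative. Its *timed prefix tree acceptor* (PTA) has a state for every prefix, and its guards are single points. We call the states of the PTA *nodes* and its transitions *edges*. An edge leads from its *tail* to its *head*.

Throughout, $\Sigma$ and $0<\varepsilon\le 1/14$ are fixed, and we make two assumptions:

- No delay value occurs twice in the sample.
- The PTA has $n$ nodes, and $N\le n^{1/2-\varepsilon}$.

The PTA is therefore a root with $N$ paths attached. Edges leaving the root are *root edges*, and the others are *inner edges*. The sample is otherwise arbitrary.

### 2.2. State merging

After merging two states, the algorithm of Verwer et al. (2006) applies two rules to transitions with the same source and symbol, for as long as possible:

- If they have the same target, they are joined.
- If their guards overlap, their targets are merged and they are joined.

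The guard of a joined transition is the smallest interval containing both guards. The result is *inconsistent* if a positive and a negative string end in the same state. It is convenient to express the rules in terms of partitions of the nodes.

**Definition 2.2** A *band* is the set of all edges with a given symbol and a delay in a given interval. Two edges with the same symbol *span* the smallest band containing both. Two distinct edges with the same symbol form a *trigger* of a partition if their tails lie in one class $X$ and their heads lie in one class $Y$. The partition is *closed* if, for every trigger, each edge of the spanned band with its tail in $X$ has its head in $Y$.

**Lemma 2.3** *Merging the blocks of a partition $P$ and determinizing yields the finest closed partition coarser than $P$.*

**Proof** At every moment a transition is a set of edges, and its guard is the smallest interval containing their delays. If two guards overlap, then one contains an endpoint of the other, which is the delay of an edge $g$. The extreme edges of the first transition form a trigger whose band contains $g$. So, by induction, every merge performed is present in every closed coarsening of $P$.

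When no rule applies, each trigger lies within one transition, whose guard overlaps no other guard with that source and symbol. The partition is then closed. □

We call this partition the *closure* of $P$. A partition with one class is *trivial*.

### 2.3. Random merging

**Definition 2.4** Let $P_n$ be the partition of the nodes into singletons. Obtain $P_{k-1}$ from $P_k$ by uniting a uniformly random pair of blocks. Let $\mathcal A_k$ be the DA given by the closure of $P_k$.

By Lemma 2.3, $\mathcal A_{k-1}$ either equals $\mathcal A_k$ or arises from it by one merge and determinization. Until it becomes inconsistent, the sequence is thus a branch of the search tree of the learning algorithm.

We use a standard representation of these partitions (Kingman, 1982; Aldous, 1999). Place the nodes independently and uniformly in $[0,1]$, and draw an infinite sequence of independent uniform *cuts*. At *time* $j$, the first $j-1$ cuts divide $[0,1]$ into $j$ *cells*. Let $\Pi_j$ be the resulting partition of the nodes. We identify a nonempty cell with its block.

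As $j$ decreases, $\Pi_j$ runs through a copy of $P_n,\dots,P_1$, with repetitions. Indeed, the gaps between consecutive nodes have exchangeable lengths, so they receive their first cuts in uniformly random order. Each merge therefore joins a uniformly chosen pair of neighbors in a uniformly ordered list of blocks.

We write *whp* for a probability that tends to 1 as $n\to\infty$, uniformly over the samples. The expected number of empty cells is $j(j-1)/(n+j-1)\le j^2/n$. Hence for any given $j=o(n)$, whp $\Pi_j$ has at least $j/2$ blocks.

## 3. The Collapse of a Timed PTA

Let $K$ be the largest $k$ for which $\mathcal A_k$ has a single state, and put
$$\kappa=n^{6/7}+N^2 .$$

**Theorem 1** *Let $\omega=\omega(n)\to\infty$. Under the assumptions of Section 2.1, the following hold whp.*

*(a) $\kappa/\omega\le K\le\kappa\omega$.*

*(b) For every $k>K$, the automaton $\mathcal A_k$ has at least $k-\sqrt\kappa\,(\log n)^{O(1)}$ states.*

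*(c) For every $k\ge\kappa\omega$, no two strings of the sample end in the same state of $\mathcal A_k$.*

In particular, a single merge takes the automaton from $(1-o(1))K$ states to one.

Before the proof we explain informally where the exponent comes from. With $k$ blocks, a block has about $s=n/k$ outgoing edges, and there are about $s^2$ triggers. Each trigger captures a constant fraction of the edges leaving its source and creates a state of about $s^2$ nodes.

The expected number of triggers leaving these new states is about $s^2\cdot s^4/k$. Such a trigger creates a state of $s^3$ nodes, which again has about $s^6/k$ triggers. Both quantities reach order one when $s^6=k$, that is, when $k=n^{6/7}$. The next state has $s^4$ nodes. This is far beyond the birthday bound $\sqrt k$, and the growth no longer stops. The root, with its $N$ edges, reaches the birthday bound by itself when $k=N^2$.

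For the proof we may assume $\omega\le\log n$. Put
$$h=\lfloor\kappa/\log n\rfloor,\qquad H=\lceil\kappa\log n\rceil,\qquad \delta=n^{-\varepsilon/10}.$$
For $h\le j\le H$ we have $n/j\ge n^{2\varepsilon}/(3\log n)$. The letter $c$ denotes positive constants that depend only on $\varepsilon$ and $|\Sigma|$.

A band is *wide* if it has at least $\delta h^{7/6}$ inner edges. It is *root-wide* if it has at least $\delta h^{1/2}$ root edges.

### 3.1. Sparsity of the merged tree

Let $U$ be either the set of children of the root or the set of leaves. A *figure* at time $j$ consists of:

- $v$ cells;
- $e$ inner edges with both ends in these cells;
- $m$ nodes of $U$ in these cells, called *marks*;
- possibly the root, if it lies in one of these cells.

Let $\rho=1$ if the root is included and $\rho=0$ otherwise. The *weight* of the figure is
$$w=6v-5e-3m-6\rho .$$
A figure is *small* if $e\le100$ and $m\le2$.

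**Lemma 3.1** *Whp the following hold for both choices of $U$ and at all times $j\ge h$.*

*(i) Every small figure has nonnegative weight.*

*(ii) In a small figure of weight 0, any two edges with the same symbol span a wide band. If its marks are the heads of two root edges with the same symbol, these edges span a root-wide band. Distinct ends of its edges that share a cell are at distance at least $\delta/h$.*

*(iii) At most $\sqrt\kappa\,(\log n)^{O(1)}$ edges lie in small figures of weight at most 3.*

*(iv) If $j\ge\lfloor\kappa\omega\rfloor$, no small figure with $e+m\ge1$ has weight 0.*

**Proof** Uniting cells cannot raise the weight of a figure, and deleting a cell that contains none of its nodes lowers the weight. So it suffices to consider figures without such cells, at time $h$ for (i)–(iii) and at time $\lfloor\kappa\omega\rfloor$ for (iv).

The cell lengths $\ell_1,\dots,\ell_j$ are uniform on the simplex. For bounded $r=g_1+\dots+g_v$ this gives
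$$\mathbb E\big[\ell_1^{g_1}\cdots\ell_v^{g_v}\big]=\frac{(j-1)!\,g_1!\cdots g_v!}{(j-1+r)!}=O(j^{-r}).$$
Hence $r$ given nodes occupy exactly $v$ cells with probability $O(j^{v-r})$. If two of them must also share a cell and lie within distance $\delta/j$, one factor $\ell_i$ is replaced by $2\delta/j$, and the bound gains a factor $\delta$.

The edges and marks of a figure form disjoint paths in the PTA, where an isolated mark counts as a path. Since $U$ has one node on each string, exactly $m$ of these paths contain a mark. Let $p\le e$ be the number of other paths. There are $O(n^pN^m)$ choices, and each involves $r=e+p+m+\rho$ nodes. The expected number of figures with given parameters is therefore
$$O\big(j^{(w-e+p)/6}\,\alpha^p\beta^m\big),\qquad \alpha=n/j^{7/6},\quad \beta=N/j^{1/2}.\tag{1}$$

At time $h$, both $\alpha$ and $\beta$ are at most $(\log n)^{O(1)}$. Markov's inequality gives (i) and (iii). It also shows that whp every small figure of weight 0 has $p=e$, so that its edges are chosen separately.

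Requiring that two of these edges span a band that is not wide leaves at most $2\delta h^{7/6}$ choices for the second edge. This replaces one factor $\alpha$ by $2\delta$. The corresponding requirement on two marks replaces one factor $\beta$ by $2\delta$. Requiring two close nodes also gains a factor $\delta$. Since $\delta(\log n)^{O(1)}\to0$, (ii) follows.

At time $\lfloor\kappa\omega\rfloor$ we have $\alpha,\beta\to0$. As $e+m\ge1$ implies $p+m\ge1$, the bound (1) tends to zero for $w\le0$. This proves (iv). □

### 3.2. Determinization before the collapse

For a set $X$ of cells and a band $J$, let $\Gamma_J(X)$ be the set of cells that contain the head of an inner edge of $J$ with its tail in $X$.

**Definition 3.2** A *fuse* at time $j$ is either of the following.

- A cell $A$ of length at least $\delta/h$ and wide bands $J_1,J_2,J_3$, such that $\Gamma_{J_3}\Gamma_{J_2}\Gamma_{J_1}(A)$ lies in one class of the closure of $\Pi_j$.
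- A root-wide band such that the heads of its root edges lie in one class of that closure.

We now show that determinization is either very limited or produces a fuse. The argument is deterministic.

**Lemma 3.3** *Suppose that the conclusions of Lemma 3.1 hold and that $j\ge h$. Then at least one of the following holds at time $j$.*

*(A) There is a fuse, and there is a small figure of weight 0 with $e+m\ge1$.*

*(B) In every class of the closure with more than one cell, each cell contains an end of an edge of a small figure of weight at most 3. Any two cells of such a class lie in a small figure of weight at most 4, without marks or root.*

**Proof** We use two facts about weights. First, $w(F\cup F')\le w(F)+w(F')$ for small figures, because $w(F\cap F')\ge0$. Second, adding an edge with an end in the figure raises the weight by at most 1. If the edge is new and both ends are in the figure, the weight drops by 5.

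*The steps.* We first ignore the root edges. Start with every cell in its own class and with all edges *unused*. A step selects a trigger $f,f'$ of inner edges that are not both used. Let it lead from class $X$ to class $Y$ and span the band $J$. Its *fan* is the set of inner edges of $J$ with their tail in $X$, and its *image* is $\Gamma_J(X)$. The step declares the edges of the fan used and unites the classes that meet the image. All these merges are present in the closure.

A class is *plain* if no used edge touches it, in which case it is a single cell. A step with $X$ and $Y$ plain is a *seed*, and $X$ is its *base*. The other classes are of three kinds.

- A *source* is a class that some used edge leaves.
- A *fresh* class is the image of a seed, is entered by no used edge outside the fan of that seed, and is not a source.
- All remaining classes are *settled*.

A step with $X$ fresh and $Y$ plain is *deep*.

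*Witnesses.* A *witness* is a figure without marks or root whose edges are all used. The trigger of a seed is a witness of weight at most 2. So a cell of a fresh class lies in a witness of weight at most 3, and two such cells lie in one of weight at most 4.

For a deep step, add $f$, $f'$ and the cell $Y$ to this witness for the two tails. We obtain a witness with at most six edges and weight at most 0, which contains the base of the seed. Every cell in the image of the deep step is two used edges away from that base. It therefore lies in a witness with at most eight edges and weight at most 2, containing the triggers of both steps.

We maintain two invariants.

- **(I1)** A source has been the class $X$ of exactly one step and has not changed since. Any two of its cells, possibly equal, lie in a witness of weight at most 2.
- **(I2)** Every cell of a settled class lies in a witness of weight at most 1 or in the image of a deep step.

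The witnesses in (I1) and (I2) will have at most 19 edges. Hence all figures below have at most $4\cdot19+2$ edges and are small. The invariants imply that two cells of a class that is not plain always lie in a witness of weight at most 4.

*The possible triggers.* Consider the next step. Suppose that $f'$ is used and $f$ is not. Then $X$ is a source and $Y$ is not plain. If $Y$ is fresh, then $X$ is the base of its seed, and both ends of $f$ lie in a witness of weight at most 3. Otherwise both ends lie in a witness of weight at most $2+2$. In either case, adding $f$ gives a negative weight. So $f$ and $f'$ are both unused.

Take a witness of weight $a$ for the two tails and one of weight $b$ for the two heads, where a plain cell has weight 6. Their union with $f$ and $f'$ is a figure $C$ of weight at most $a+b-10$. Hence $a+b\ge10$.

It follows that one of $X,Y$ is plain and that neither is a source. If the other is settled, then both cells concerned lie in images of deep steps, and we take their eight-edge witnesses. Moreover $X\ne Y$, since two loops at one cell have weight $-4$. Four cases remain.

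1. $X$ and $Y$ are plain. Then $w(C)=2$.
2. $X$ is plain, and $Y$ is fresh or settled. Then $w(C)=0$, and $C$ has at most 18 edges.
3. $X$ is fresh and $Y$ is plain. Then $w(C)=0$, and $C$ has at most six edges.
4. $X$ is settled and $Y$ is plain. Then $w(C)=0$.

In case 4, the class $X$ contains the image $\Gamma_{J_2}\Gamma_{J_1}(A)$ of a deep step, where $A$ is the base of the underlying seed. The figure $C$ contains the triggers that span $J_1$, $J_2$ and $J$. By Lemma 3.1(ii), these three bands are wide. The trigger of the seed has two distinct tails in $A$, so $A$ has length at least $\delta/h$. Since $\Gamma_J(X)$ lies in one class of the closure, (A) holds and we stop.

*Preserving the invariants.* In cases 1 and 2 the single cell of $X$ lies in $C$. In case 3 every cell of $X$ is at most one used edge away from $C$. So any two cells of $X$ lie in a figure of weight at most 2, made of $f$, $f'$ and previously used edges. In cases 2 and 3, a single cell of $X$ lies in such a figure of weight at most 1.

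Let $g\ne f,f'$ be an edge of the fan. It was unused, because $X$ was not a source. Let $Z$ be the class of its head before the step. If $Z=X$, then adding $g$ to a figure of weight at most 2 gives a negative weight, so $Z\ne X$.

If $Z$ is not plain, the head of $g$ has a witness of weight at most 3 when $Z$ is fresh, and at most 2 otherwise. Unite it with the figure for the tail of $g$, and add $g$. The weight is nonnegative only if we are in case 1 and $Z$ is fresh. In that event we obtain a figure of weight 0, with at most six edges, that contains the bases of both seeds.

Thus neither $X$ nor any earlier source is united with another class, and (I1) is preserved. For (I2), consider the new class.

- In case 1 it is fresh, unless some $Z$ was fresh. If so, each of its cells is at most one used edge away from one of the figures of weight 0 just found.
- In case 2, the cells of the image are at most one used edge away from $C$. If $Y$ was fresh, so are the cells of $Y$. If $Y$ was settled, its cells keep their witnesses.
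- In case 3 it is the image of a deep step.

*Termination.* Each step uses new edges. So if case 4 never occurs, we reach a partition in which every trigger of inner edges has both edges used. By (I1), such a trigger lies in the fan of its source class. The partition is therefore closed with respect to the inner edges.

*The root edges.* Let $U$ be the set of children of the root, and let $R$ be the cell of the root. The cell $R$ is plain, since otherwise a witness of weight at most 3 together with the root would have negative weight. In particular, no trigger of inner edges leaves $R$.

Suppose that a root edge $f$ forms a trigger with an edge $f'$. Their heads lie in a witness of weight $b\le6$. If $f'$ is an inner edge, it is unused. Add to the witness the cell $R$, the root, the edge $f'$ and the head of $f$ as a mark. The resulting weight is at most $b-5-3<0$, which is impossible.

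So $f'$ is a root edge. Marking both heads gives weight $b-6$, which must be 0. By Lemma 3.1(ii), the band spanned by $f$ and $f'$ is root-wide. It is a fuse, and (A) holds.

If no trigger contains a root edge, our partition is closed and is the closure. The witnesses then give (B). Here a cell in a witness of weight at most 3 contains an end of one of its edges, because an isolated cell alone contributes 6. □

### 3.3. The growth of a large state

Next we show that a fuse makes the closure trivial. In this subsection we condition on the cuts.

Order the inner edges with the most frequent symbol by delay, and divide them into three consecutive bands $J^-,J^0,J^+$ with at least $cn$ inner edges each. We use the following immediate consequence of Definition 2.2.

> $(*)$ If an edge of $J^-$ and an edge of $J^+$ form a trigger of a closed partition, from $X$ to $Y$, then every edge of $J^0$ with its tail in $X$ has its head in $Y$.

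A *batch* is a set of inner edges with pairwise disjoint ends. Given a bounded list of bands with many inner edges, repetitions allowed, we can choose node-disjoint batches that contain a constant fraction of the inner edges of each. To do so, choose greedily, starting with the smallest band: each chosen edge excludes at most two others. The ends of all chosen edges are independent and uniform in $[0,1]$. Below, every batch is exposed only once.

**Lemma 3.4** *Whp every closed partition coarser than $\Pi_H$ is trivial if one of its classes*

- *contains all nodes in a union of time-$H$ cells of total length at least $1/5$, or*
- *has more than $n/2$ nodes.*

**Proof** Let $s=n/H\ge n^\varepsilon$. Call a cell *big* if its length is at least $\sqrt s/n$. The other cells have total length at most $1/\sqrt s$. Using batches of size $cn$, we see that the following hold whp.

1. Every union of cells of length at least $1/5$ contains both ends of an edge of $J^-$ and both ends of an edge of $J^+$. Every shorter union contains at most $n/2$ nodes. The failure probability is $O(2^He^{-cn})$.
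2. Let $W$ be a nonempty set of big cells such that the other big cells have total length at least $1/6$. Then an edge of $J^0$ leads from one of those other cells into $W$. The failure probability is at most $\sum_{i\ge1}H^ie^{-ci\sqrt s}$, where $i=|W|$.
3. The root lies in a big cell. For each symbol, so do the ends of the edges with the smallest and the largest delay. The failure probability is $O(1/\sqrt s)$.

By 1, the second condition of the lemma implies the first. Let $X$ be a class that satisfies the first condition. By 1 and $(*)$, every edge of $J^0$ with its tail in $X$ has its head in $X$.

Let $W$ be the set of big cells that contain a node outside $X$. Since $X$ is a union of blocks, these cells contain no node of $X$. If $W$ were nonempty, 2 would give an edge of $J^0$ that leaves $X$. So $X$ contains all nodes in big cells.

By 3, the extreme edges of each symbol have both ends in $X$. As the partition is closed, no edge leaves $X$. The root lies in $X$, so $X$ contains every node. □

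To avoid dealing with unequal cell lengths, divide $[0,1]$ at time $j$ into $2j$ equal intervals. At least $j$ of them contain no cut. Fix $j$ such intervals and call them *slots*. Each slot lies within a cell. A batch *reaches* a slot from a set $X\subseteq[0,1]$ if one of its edges has its tail in $X$ and its head in that slot.

**Lemma 3.5** *Let $M$ be a batch, and let $X_1,\dots,X_r\subseteq[0,1]$ be disjoint sets of length at least $\mu$, chosen independently of $M$. Let $q$ be an integer with $q\le|M|\mu/8$ and $rq\le j/2$. Except with probability $re^{-|M|\mu/32}$, there are disjoint sets $X'_1,\dots,X'_r$ of $q$ slots each such that $M$ reaches every slot of $X_i'$ from $X_i$.*

**Proof** Expose the edges one at a time. Add the slot of the head to $X'_i$ if the tail lies in $X_i$, the slot is still unassigned, and $X'_i$ is not yet full. The unassigned slots always have total length at least $1/4$. So while $X_i'$ is not full, each edge enlarges it with conditional probability at least $\mu/4$. The Chernoff bound finishes the proof. □

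The same proof applies to a set of root edges, with $r=\mu=1$, if we ignore their tails.

**Lemma 3.6** *Whp, at every time $j\in[h,H]$ at which there is a fuse, the closure of $\Pi_j$ is trivial.*

**Proof** Fix $j$ and a candidate for a fuse, that is, a cell and three bands, or one band, of the required sizes. Given the cuts, there are $n^{O(1)}$ choices. We describe a construction that fails with probability at most $\exp(-n^{c})$, so that whp it succeeds for all choices.

For a candidate $A,J_1,J_2,J_3$, take batches of size $c\delta h^{7/6}$ in the three bands. Starting from $A$, three applications of Lemma 3.5 reach sets of
$$q_i=\lceil\delta^{2i+1}j^{i/6}\rceil\qquad(i=1,2,3)$$
slots. The lemma applies because $j/h\le(\log n)^{O(1)}$, and its failure probabilities are small enough because $q_1\ge n^{1/10}$.

For a root-wide band, the heads of its root edges reach $q_3$ slots directly. In this case we choose all later batches to avoid the children of the root.

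In both cases we have a set $X$ of $x\ge\delta^7\sqrt j$ slots. If the candidate is a fuse, the cells of these slots lie in one class of the closure.

Let $s=n/j$ and $y=\min(\lfloor csx\rfloor,\lfloor j/2\rfloor)$. From $X$, a new batch in $J^-$ reaches a set $Y$ of $y$ slots, and a new batch in $J^0$ reaches a set $X'$ of $y$ slots. A new batch in $J^+$ has an edge from $X$ to $Y$, except with probability $\exp(-cnxy/j^2)$. Here
$$nxy/j^2\ \ge\ c\min(\delta^{14}s^2,\ s)\ \ge\ n^{\varepsilon}.$$
This edge forms a trigger with an edge of $J^-$. By $(*)$, the cells of $X'$ lie in one class.

Repeat the argument with $X'$ in place of $X$. Each round multiplies the number of slots by at least $n^\varepsilon$, until it equals $\lfloor j/2\rfloor$. So at most $\lceil1/\varepsilon\rceil$ rounds, and boundedly many batches, are needed. The final slots have total length at least $1/5$. Their cells are unions of time-$H$ cells, and Lemma 3.4 applies. □

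### 3.4. Locating the collapse

It remains to show that a fuse appears in time.

**Lemma 3.7** *Whp there is a fuse at time $j=\lceil\kappa/\omega\rceil$.*

**Proof** Suppose first that $N^2\ge n^{6/7}$, so that $N^2/j\to\infty$. Divide the root edges with the most frequent first symbol into thirds by delay. By Lemma 3.5, the heads of the lowest third whp reach $cN$ slots. A head of the highest third falls into one of them, except with probability $\exp(-cN^2/j)$. The resulting trigger spans a band with at least $cN\ge\delta\sqrt h$ root edges. This band is a fuse.

Now suppose that $N^2<n^{6/7}$. Put $s=n/j$ and $\lambda=s^6/j$. Then $\lambda\to\infty$ and $\lambda\le(\log n)^7$. Write $\Gamma=\Gamma_{J^0}$. We proceed in three rounds, using a new batch each time a band is mentioned. All applications of Lemma 3.5 below succeed whp.

*First round.* From each slot $z$, the band $J^-$ reaches a set $Y_z$ of $\Theta(s)$ slots. Here Lemma 3.5 is applied to each $z$ separately. The $j$ sets $z\times Y_z$ are disjoint and have area $\Theta(s/j^2)$ each.

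Expose the edges of $J^+$, viewed as points (tail, head). Until half of these sets have been hit, each edge hits a new one with probability at least $cs/j$. By the Chernoff bound, whp at least $cs^2$ of them are hit. If $z\times Y_z$ is hit and $A$ is the cell containing $z$, then $\Gamma(A)$ lies in one class of the closure, by $(*)$.

*Second round.* Keep $\Theta(s^2)$ such slots $z$. From them, $J^0$ reaches disjoint sets $X_z$ of $\Theta(s)$ slots. From each $X_z$, the band $J^-$ reaches a set $Y'_z$ of $\Theta(s^2)$ slots. The union of the sets $X_z\times Y'_z$ has area $\Theta(s^5/j^2)$. An edge of $J^+$ falls into it, except with probability
$$\exp(-cns^5/j^2)=\exp(-c\lambda).$$
For the corresponding slot $z$ and its cell $A$, the set $\Gamma\Gamma(A)$ lies in one class.

*Third round.* From this $X_z$, the band $J^0$ reaches a set $X'$ of $\Theta(s^2)$ slots. From $X'$, the band $J^-$ reaches a set $Y''$ of $\Theta(s^3)$ slots. The area of $X'\times Y''$ is again $\Theta(s^5/j^2)$. So an edge of $J^+$ falls into it, except with probability $\exp(-c\lambda)$. Then $\Gamma\Gamma\Gamma(A)$ lies in one class.

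The cell $A$ has length at least $1/(2j)\ge\delta/h$. The band $J^0$ is wide, because $h^{7/6}\le n$ in the present case. So we have found a fuse. □

**Proof of Theorem 1** By Lemmas 3.6 and 3.7, whp the closure is trivial at time $\lceil\kappa/\omega\rceil$. At that time there are whp at least $\kappa/(2\omega)$ blocks. Since $\omega$ is arbitrary, this gives the lower bound in (a).

Now let $k>K$ and $P_k=\Pi_j$. Then $j>h$. Alternative (A) of Lemma 3.3 is excluded by Lemma 3.6 if $j\le H$, and by Lemma 3.1(iv) if $j>H$. So (B) holds. By Lemma 3.1(iii), at most $\sqrt\kappa\,(\log n)^{O(1)}$ cells share their class with another cell. This proves (b).

At time $\lfloor\kappa\omega\rfloor$, alternative (B) holds by Lemma 3.1(iv). Suppose that two leaves lie in one class, and mark them. If they share a cell, we get a figure of weight 0, contradicting Lemma 3.1(iv). Otherwise (B) gives a figure of weight at most $4-6$, contradicting Lemma 3.1(i). Every $P_k$ with $k\ge\kappa\omega$ refines the partition at this time, so (c) follows.

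Finally, at this same time there are whp at least $\lfloor\kappa\omega\rfloor/2$ blocks, and determinization removes only $o(\kappa)$ of them. The closure is therefore not trivial, which gives the upper bound in (a). □

## 4. Consequences for DA Learning

Assume now that the sample contains both a positive and a negative string. The automaton with one state is then inconsistent. Parts (a) and (c) of Theorem 1 show when the labels first object to a merge.

**Corollary 2** *Under the assumptions of Section 2.1, if both labels occur, then whp the largest $k$ for which $\mathcal A_k$ is inconsistent lies between $\kappa/\omega$ and $\kappa\omega$.*

So the algorithm accepts $n-o(n)$ merges in a row, however the strings are labeled. One might hope to reject the first offending merge and carry on greedily, as the polynomial variants of state merging do. By that time, however, all small solutions have been lost.

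**Theorem 3** *Under the assumptions of Corollary 2, let $\mathcal A$ be the last consistent automaton among $\mathcal A_n,\mathcal A_{n-1},\dots$. Whp every consistent DA that can be obtained from $\mathcal A$ by further merges and determinization has at least $c\sqrt{n/\log n}$ states.*

The main idea is that Lemma 3.4 rules out solutions with one dominant state. The other small solutions are too few for any of them to survive the early merges.

**Proof** Whp the closure of $\Pi_H$ is consistent, as shown in the proof of Theorem 1(c). So every DA in the statement corresponds to a nontrivial closed partition coarser than $\Pi_H$. By Lemma 3.4, whp each class of such a partition has at most $n/2$ nodes.

Fix any partition $Q$ whose classes have at most $n/2$ nodes. Suppose that $P_k$ refines $Q$ and that $k\ge3n/4$. Then the next merge stays within a class of $Q$ with probability at most $(n/2-1)/(k-1)\le2/3$. Since $H=o(n)$, the partition $\Pi_H$ refines $Q$ with probability at most $(2/3)^{\lfloor n/4\rfloor}$.

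A closed partition is determined by its DA, because the class of a node is the state reached by its prefix. For each source, symbol and target, this DA has either no transition or one guard whose endpoints are delays of the sample. Hence there are at most $n^{2|\Sigma|t^2}$ closed partitions with at most $t$ classes. For $t=c\sqrt{n/\log n}$ with $c$ small enough, the union bound tends to zero. □

For example, label each string by whether its last delay is below 1. A DA with two states is consistent with this sample, and the algorithm can reach it from the PTA. If both labels occur, Theorem 3 shows that whp no continuation from $\mathcal A$ comes anywhere near this size.

## 5. Discussion and Future Work

We asked what the determinization of delay automata does under random merges. For distinct delays and at most $n^{1/2-\varepsilon}$ strings, it is almost idle until on the order of $n^{6/7}+N^2$ states remain, and it then removes all but one of them at once. The list-like shape of the timed PTA thus matters for more than its size: it postpones all feedback from the labels until small solutions are out of reach.

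The closest earlier work is that of Pernot, Cornuéjols and Sebag (2005) and Cornuéjols and Sebag (2008). They sampled the search space of untimed state merging, described as a lattice of partitions by Dupont, Miclet and Vidal (1994), and found in experiments a gap in the generality of the DFAs encountered. The idea of looking for a phase transition along random merges is theirs. Theorem 1 proves one for timed data and locates it. Its mechanism, the widening of guards, has no counterpart in their setting.

Later learners for interval guards, such as those of Verwer, de Weerdt and Witteveen (2012) and Loulergue and Habermehl (2026), come with guarantees on suitably chosen samples. These are different algorithms, and our lower bound does not apply to them.

Several of our tools are borrowed. The random partitions are those of Kingman's coalescent. Weighing vertices against edges to control small subgraphs follows Shelah and Spencer (1988). A rare local configuration that starts a global cascade is familiar from bootstrap percolation (Janson et al., 2012; Balogh et al., 2012; Kolesnik et al., 2026). Those processes activate vertices or edges of a fixed graph. Ours identifies vertices according to the order of the delays, and their thresholds do not cover it.

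Three questions remain open. First, our merges are uniform over the blocks before determinization. By Theorem 1(b), almost all states are single blocks until the collapse, so we expect the same behavior for merges that are uniform over the determinized states, but we have not proved this. Second, we have determined the order of $K$, but not the limiting distribution of $K/\kappa$. Third, our analysis does not cover samples of many short strings, with $N$ of order $\sqrt n$ or more.
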